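# Well-Conditioned Weights Remove Bad Local Minima at Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning layers rest on the belief that a network is easy to train while its weight matrices stay well conditioned. The theorem offered in support concerns linear networks. We prove a form of this principle for nonlinear networks of optimal size.

Take $n$ Gaussian inputs in $\mathbb R^d$, arbitrary labels, a standard smooth activation, and a hidden layer of width $k$ with $Cn/d\le k\le d/C$. With high probability, every local minimum of the hinge loss whose singular values lie in a suitable constant range has zero loss on all but $O(d)$ samples. The width and the output scale that we require are optimal up to constants, and nothing is assumed about initialization. The result extends to deep pyramid networks built on such layers. With an exact preconditioning layer, gradient descent on the logistic loss reaches training error $O(d/n)$ from almost every initial point. In contrast, with spectral normalization alone the same network can have a rank-one local minimum with 49% training error.

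## 1 Introduction

Spectral normalization (SN) (Miyato et al., 2018) fixes the largest singular value of each weight matrix. Fang, Schwing & Sun (2021) argued that the rest of the spectrum matters too, and introduced the preconditioning (PC) layer to control it. Wang et al. (2026) carried the method over to language models.

Both papers justify the method by a convergence theorem for deep linear networks. The theorem of Fang et al. assumes $n\le d$, a restriction that they point out as undesirable. When $n\le d$, generic data can be fitted by a linear map. We therefore ask:

*When $n\gg d$, so that the nonlinearity has to do the fitting, does the weight spectrum alone rule out bad local minima?*

We show that it does, up to a fraction $O(d/n)$ of the samples. Our contributions are as follows.

- **Landscape.** With $kd=O(n)$ parameters, every well-conditioned local minimum fits all but $O(d)$ samples (Theorem 1). This holds for all labels at once.
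- **Depth.** If a leaky-ReLU pyramid is placed on top, the bound grows with the product of the squared condition numbers (Theorem 2).
- **Training.** With an exact PC layer, gradient descent reaches such a fit from almost every initial point. A second-order method does so from every initial point in polynomially many steps (Theorem 3).
- **Separation from SN.** Controlling only the largest singular value is not enough (Theorem 4).

The usual approach is to bound the smallest eigenvalue of the neural tangent kernel (NTK). We study the Hessian along rotations of the weight matrix instead. The proof compares the edge of a semicircle law with the maximum of a random field, and the constants in both are essential.

## 2 Related Works

We discuss four groups of papers: spectrum control, global landscape results, training at nearly optimal size, and the sources of our techniques. Table 1 compares the closest results.

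| Work | Activation | Size | Weights covered |
|---|---|---|---|
| Fang et al. (2021) | linear | $n\le d$ | all well-conditioned |
| Nguyen & Hein (2017) | smooth | width about $n$ | under rank conditions |
| Soltanolkotabi et al. (2019); Du & Lee (2018) | quadratic | $k\ge2d$; $k\gtrsim\sqrt n$ | all |
| Montanari & Zhong (2022); Bombari et al. (2022) | general classes | $n\,\mathrm{polylog}$ parameters | near a random point |
| **Theorem 1** | **smooth** | **$Cn$ parameters** | **all well-conditioned** |

*Table 1: The earlier results give exact optimality in their settings. Theorem 1 leaves $O(d)$ samples unfitted.*

**Spectrum control.** Hu et al. (2020) proved a benefit of orthogonal initialization for deep linear networks, and the theorem of Fang et al. builds on their argument. Xie et al. (2017) related the diversity of hidden weights to the smallest singular value of the Jacobian. Liu et al. (2019) observed that the spectra of SN discriminators can collapse during training.

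**Global landscape.** The standard positive results need width about $n$ (Nguyen & Hein, 2017; Venturi et al., 2019) or a quadratic activation. Soudry & Carmon (2016) treat $kd\ge n$ for a model with dropout-like noise. For smooth activations, width alone does not exclude suboptimal local minima (Ding et al., 2022). To our knowledge, no earlier result covers all well-conditioned weights for standard activations with $O(n)$ parameters.

**Training at nearly optimal size.** Daniely (2020), Montanari & Zhong (2022) and Bombari et al. (2022) work with the NTK near a random initial point. Using non-rigorous dynamical mean field theory, Montanari & Urbani (2025) predict that gradient flow fits noise once the output scale exceeds a constant times $\sqrt{n/d}$. Our theorems are rigorous statements at this scale for networks with a controlled spectrum. The same scale appears in the law of robustness (Bubeck et al., 2021; Bubeck & Sellke, 2021; Shmalo, 2026).

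**Sources of the techniques.** In pure spherical spin glasses, the semicircle law forces local minima below a threshold energy (Auffinger et al., 2013). Choromanska et al. (2015) proposed this as a model of neural networks. Subag (2021) and Montanari & Subag (2023) built Hessian descent algorithms on the edge of the spectrum. We borrow this picture. Our difficulty is that the residual depends on the data and the weights, so every estimate must hold for all residuals simultaneously. Our use of Gordon's inequality is close to Montanari & Zhou (2022). The penalty argument for Lemma 2 is in the style of Arutyunov (2000).

## 3 Setting: Networks with a Controlled Spectrum

This section defines the model and states the assumptions. Vector norms are Euclidean and matrix norms are spectral unless marked otherwise.

**Model.** The inputs $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ are independent and form the rows of $X$. The network is
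$$f(x)=b+\frac{\Gamma}{k}\sum_{j=1}^k a_j\,\phi(w_j^Tx).\tag{1}$$
The bias $b$ and the matrix $W\in\mathbb R^{k\times d}$ with rows $w_j$ are trained. The signs $a_j\in\{\pm1\}$ and the output scale $\Gamma>0$ are fixed. Write $F=(f(x_i))_{i\le n}$ and
$$\mathcal L(W,b)=\frac1n\sum_{i=1}^n\ell_i(F_i),\qquad \mathcal W=\{W:\mu\le\sigma_{\min}(W)\le\sigma_{\max}(W)\le\tau\},$$
where $0<\mu\le\tau$.

Each $\ell_i$ is convex and 1-Lipschitz. The main examples are:

- the hinge loss $(1-y_iz)_+$, with $y_i=\pm1$;
- the absolute loss $|z-y_i|$, with $|y_i|\le1$;
- the logistic loss $\log(1+e^{-y_iz})$, with $y_i=\pm1$.

For the first two, we set $B=1$ and call a sample *unfitted* if its loss is nonzero. For the third, we set $B=\log(en/d)$ and call a sample *unfitted* if $y_iF_i\le0$.

**Local minima.** We call $(W,b)$ a *rotational local minimum* if $(I,b)$ is a local minimum of $(O,b')\mapsto\mathcal L(WO,b')$ on $SO(d)\times\mathbb R$.

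Suppose $W=\mathcal P(\Theta)$, where $\mathcal P(\Theta O)=\mathcal P(\Theta)O$ for all rotations $O$. Then every local minimum in $(\Theta,b)$ gives a rotational local minimum. This covers the plain network and SN. It covers every PC layer $\tau p(\tilde\Theta\tilde\Theta^T)\tilde\Theta$, where $\tilde\Theta=\Theta/\|\Theta\|$ and $p$ is a polynomial. It also covers the *exact PC layer*
$$W=\tau(\Theta\Theta^T)^{-1/2}\Theta,\tag{2}$$
which sends all singular values to $\tau$.

**Assumption 3.1** *(Smooth activation) The function $\phi$ is $C^4$. Its first four derivatives, $t\phi''(t)$ and $t\phi'''(t)$ are bounded.*

For $\lambda,s>0$ and $g\sim\mathcal N(0,1)$, define
$$\rho_s(t)=s^2\phi''(st)-st\,\phi'(st)+\lambda\phi(st),$$
$$A(s)=\sqrt{\mathbb E\,\phi''(sg)^2},\qquad R(s)=\sqrt{\operatorname{Var}\rho_s'(g)}.$$

**Assumption 3.2** *(Admissible spectrum) For some $\lambda>0$, we have $R(s)<2\mu^2A(s)$ for all $s\in[\mu,\tau]$.*

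This condition involves only one-dimensional integrals, and does not depend on $n,k,d$.

**Claim 3.1** *Under Assumption 3.1, Assumption 3.2 holds in each of the following cases.*

*(a) $(\phi''(0),\phi'''(0))\ne(0,0)$, the ratio $\kappa=\tau/\mu$ is arbitrary, and $\tau\le c_\phi/\kappa^2$ for a constant $c_\phi>0$. This includes softplus, GELU, SiLU, tanh and the sigmoid.*

*(b) $\phi$ is softplus, $\tau=1$ and $\mu\ge0.85$.*

*(c) $\phi$ is GELU or $\phi(t)=\operatorname{erf}(t/\sqrt2)$, $\tau=1$, and $\mu$ is close enough to $1$.*

The proof is in Section 6.3.

## 4 Global Landscape: Theorems and Discussion

We state the main theorem first, and then the results on depth, training and SN.

**Theorem 1** *Under Assumptions 3.1 and 3.2, there are $\delta,c,C>0$, depending only on $\phi,\mu,\tau$, with the following property. Suppose*
$$d\le n\le\delta kd,\qquad k\le\delta d.\tag{3}$$
*With probability at least $1-Ce^{-cd}$ over $X$, the following hold simultaneously for all $\Gamma$, all signs, all losses, and all rotational local minima with $W\in\mathcal W$.*

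*(a) The loss satisfies*
$$\mathcal L(W,b)\le\min_{z\in\mathbb R^n,\ \|z\|\le c\Gamma\sqrt d}\ \frac1n\sum_i\ell_i(z_i)+\frac{C\Gamma d}{n}.$$

*(b) For the hinge, absolute or logistic loss, with any labels and any $\Gamma\ge CB\sqrt{n/d}$, at most $Cd$ samples are unfitted.*

Part (a) compares a local minimum with a convex problem in which the $n$ outputs are chosen freely from a ball. For the hinge loss at the smallest $\Gamma$ allowed in (b), it gives $\mathcal L=O(\sqrt{d/n})$. With the layer (2), the condition $W\in\mathcal W$ is automatic, so the theorem covers all local minima.

**Remark 1 (optimal size):** A smooth model with $kd+1$ parameters fits at most $kd+1$ generic real labels exactly. Hence width of order $n/d$ is necessary in (b).

The scale is also necessary. For balanced $\pm1$ labels independent of $X$, symmetrization and contraction give $\mathbb E\sup_{\|w\|\le\tau}|\sum_iy_i\phi(w^Tx_i)|\le C\sqrt{nd}$. So the smallest hinge loss has expectation at least $1-C\Gamma\sqrt{d/n}$.

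**Remark 2 (the regime is not lazy):** Take the same labels and $\Gamma\asymp\sqrt{n/d}$. At an initial point independent of $X$, the average margin $\frac1n\sum_iy_iF_i$ is close to zero. By Eq. (14) below, it changes by at most $\frac Ck\sum_j\|w_j-w_j(0)\|$. To reach a small loss, the neurons must therefore move a constant distance on average.

**Remark 3 (robustness):** At this scale $f$ is $O(\sqrt{n/(kd)})$-Lipschitz. For inputs rescaled to unit length this becomes $O(\sqrt{n/k})$, the order in the law of robustness.

**Deep networks.** Take $q$ networks $f_1,\dots,f_q$ of the form (1), each with its own weight matrix and bias. Feed them into a pyramid:
$$f(x)=V_L\,\chi\big(V_{L-1}\cdots\chi\big(V_1(f_1(x),\dots,f_q(x))^T\big)\big).$$
Here $\chi(t)=\max(t,\alpha t)$ with $0<\alpha\le1$, and $V_l\in\mathbb R^{q_l\times q_{l-1}}$ with $q=q_0\ge\dots\ge q_L=1$. We normalize $\|V_l\|=1$ and put
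$$\mathcal K=\alpha^{1-L}\prod_{l=1}^L\kappa(V_l),$$
where $\kappa(\cdot)$ is the condition number. Rotational local minima are defined with one rotation and one bias per branch, holding the $V_l$ fixed. They include all local minima at which the $V_l$ are trained as well.

**Theorem 2** *On the event of Theorem 1, consider any of the three losses and a rotational local minimum with all $q$ first-layer matrices in $\mathcal W$. If $\Gamma\ge CB\mathcal K\sqrt{n/d}$, then at most $Cq^2\mathcal K^2d$ samples are unfitted.*

The product of squared condition numbers also governs the iteration count in the linear theorem of Fang et al.

**Training.** The next result makes no assumption on the trajectory.

**Theorem 3** *On the event of Theorem 1, consider the logistic loss with both labels present and $\Gamma\ge CB\sqrt{n/d}$.*

*(a) Let $\phi$ be real analytic and use the layer (2). Fix a compact set of pairs $(\Theta,b)$ with $\Theta$ of full rank. For every sufficiently small constant stepsize, gradient descent from almost every point of this set converges, and its limit has at most $Cd$ unfitted samples.*

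*(b) From every $W\in\mathcal W$, the Hessian descent method of Section 6.1 reaches at most $Cd$ unfitted samples in $\mathrm{poly}(n,\Gamma)$ steps.*

**SN is not enough.** Theorem 1 fails without the lower bound on the singular values.

**Theorem 4** *Let $\phi$ be odd and satisfy Assumption 3.1, with $\phi'(0)>0>\phi'''(0)$. Fix $\tau,\theta,C_0>0$. Let $d\to\infty$ with $k=\lfloor\theta d\rfloor$, $d^{1.1}\le n\le d^{1.9}$, $n$ a multiple of $100$, and $\Gamma=C_0\sqrt{n/d}$.*

*With probability tending to one, there are labels for which the hinge loss has a local minimum on $\{\|W\|\le\tau\}\times\mathbb R$ with these properties: $W$ has rank one and norm $\tau$, the loss is $1-o(1)$, and at least 49% of the samples are misclassified.*

Take $\phi(t)=\operatorname{erf}(t/\sqrt2)$, $\tau=1$, $\theta\le\delta$ and $C_0$ large. Then Theorems 1 and 4 apply to the same data and architecture. SN has a local minimum with 49% error, while every local minimum with the layer (2) has error $O(d/n)$.

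The bad point also survives a fixed PC polynomial with $|tp(t^2)|\le p(1)=1$ on $[0,1]$, because such a layer cannot raise the rank. The guarantee therefore depends on the conditioning that the layer actually achieves.

**Limitations.** We do not prove that the $O(d)$ remaining samples are fitted. The proof uses Gaussian inputs, a smooth first-layer activation and fixed signs $a_j$. Condition (3) limits $n$ to $\delta^2d^2$. For large condition numbers, we verify Assumption 3.2 only when the constant $\tau$ is small.

## 5 Global Landscape: Proofs

We first compute the Hessian and state the central lemma. We then deduce Theorems 1 and 2, prove the lemma from three claims, and finally prove the claims.

### 5.1 Basics: Rotational Hessian and Curvature Lemma

Fix $W\in\mathcal W$. Put $S=WW^T$, $s_j=\|w_j\|\in[\mu,\tau]$ and $t_{ij}=w_j^Tx_i$. For $r\in\mathbb R^n$ with $\sum_ir_i=0$, define
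$$H_r(W)=\sum_ja_j\sum_ir_i\phi(t_{ij}),\qquad\text{so that}\qquad r^TF=\frac\Gamma kH_r(W).$$

Let $\mathcal T=\{Y\in\mathbb R^{k\times d}:YW^T=0\}$, with the Frobenius inner product. For $Y\in\mathcal T$, the matrix $\Omega_Y=W^TS^{-1}Y-Y^TS^{-1}W$ is skew-symmetric, and
$$We^{\Omega_Y}=W+Y-\tfrac12YY^TS^{-1}W+O(\|Y\|^3).$$

Let $Q_r$ be the Hessian of $Y\mapsto H_r(We^{\Omega_Y})$ at $0$. To write it down, set $G=\nabla H_r(W)$ and
$$M(v)=\sum_iv_i(x_ix_i^T-I),\qquad v^j=\big(a_jr_i\phi''(t_{ij})\big)_{i\le n},\qquad M_j=M(v^j),$$
$$N=\operatorname{diag}\Big(\sum_iv^j_i\Big)_{j\le k}-\tfrac12\big(S^{-1}WG^T+GW^TS^{-1}\big).$$
With $Y_j$ denoting the rows of $Y$, the expansion gives
$$Q_r(Y)=\sum_jY_j^TM_jY_j+\operatorname{tr}(NYY^T).$$
Thus $Q_r$ is the compression to $\mathcal T$ of $\mathbf Q=\bigoplus_jM_j+N\otimes I_d$.

The function $\rho_s$ enters through the identity
$$\operatorname{tr}(NS)=\sum_{i,j}a_jr_i\big(s_j^2\phi''(t_{ij})-t_{ij}\phi'(t_{ij})\big)=\sum_{i,j}a_jr_i\rho_{s_j}(t_{ij}/s_j)-\lambda H_r(W).\tag{4}$$

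**Lemma 1** *(Curvature lemma) Under Assumptions 3.1 and 3.2 and condition (3) with $\delta$ small enough, the following holds with probability at least $1-Ce^{-cd}$. For all signs, all $W\in\mathcal W$ and all $r$ with $\sum_ir_i=0$, if $Q_r$ has at most $n$ eigenvalues below $-c\sqrt d\|r\|$, then*
$$r^TF\le-c\,\Gamma\sqrt d\,\|r\|+C\,\Gamma d\,\|r\|_\infty.\tag{5}$$

At a local minimum, $r$ will be a subgradient of the loss with respect to the outputs. The next lemma supplies it, also for nonsmooth losses.

**Lemma 2** *Consider $q$ networks of the form (1), with full-rank weights and output vectors $F^1,\dots,F^q$. Let the cost $\Lambda(F^1,\dots,F^q)$ be a uniform limit of $C^2$ functions $\Lambda_\epsilon$ with uniformly bounded gradients.*

*At a rotational local minimum, there are points $Z_\epsilon\to(F^1,\dots,F^q)$, along a sequence $\epsilon\to0$, such that $\nabla\Lambda_\epsilon(Z_\epsilon)\to(p^1,\dots,p^q)$. Each $p^m$ has zero sum, and the form $Q_{p^m}$ of network $m$ has at most $n$ negative eigenvalues.*

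**Proof of Lemma 2:** Let $\xi$ collect the directions $Y^m$ and the changes of the biases. Let $Z(\xi)$ be the resulting outputs. Choose a closed ball on which $\xi=0$ minimizes $\Lambda(Z(\xi))$, and let $\xi_\epsilon$ minimize $\Lambda_\epsilon(Z(\xi))+\|\xi\|^4$ there.

Then $\|\xi_\epsilon\|^4\le2\sup|\Lambda_\epsilon-\Lambda|\to0$, so $\xi_\epsilon$ is eventually interior. Put $Z_\epsilon=Z(\xi_\epsilon)$ and pass to a subsequence on which $p_\epsilon=\nabla\Lambda_\epsilon(Z_\epsilon)$ converges. Stationarity in the biases gives the zero sums in the limit.

The Jacobian of $Y^m\mapsto Z^m$ at $\xi_\epsilon$ has a kernel of codimension at most $n$. On this kernel, the second-order condition reads $\sum_ip^m_{\epsilon,i}\nabla^2Z_i^m(\xi_\epsilon)\succeq-O(\|\xi_\epsilon\|^2)I$. By the Courant–Fischer theorem, the limit $\frac\Gamma kQ_{p^m}$ has at most $n$ negative eigenvalues. □

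### 5.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1:** Apply Lemma 2 with $q=1$ to $\Lambda=\sum_i\ell_i$, mollifying each loss. By convexity, the limit $r=p^1$ satisfies $r_i\in\partial\ell_i(F_i)\subset[-1,1]$. Lemma 1 applies to it. For $\|z\|\le c\Gamma\sqrt d$ we get
$$\sum_i\ell_i(F_i)-\sum_i\ell_i(z_i)\le r^T(F-z)\le C\Gamma d,$$
which is (a).

For (b), use the first of these inequalities with $z=By$. All three losses are nonnegative and satisfy $\sum_i\ell_i(By_i)\le d$. Hence every subgradient $r$ satisfies
$$r^TF\ge-B\sqrt n\,\|r\|-d.\tag{6}$$
If $\Gamma\ge1$ and $c\Gamma\sqrt d\ge2B\sqrt n$, then (5) and (6) give $\frac c2\Gamma\sqrt d\|r\|\le(C+1)\Gamma d$. That is,
$$\|r\|^2\le C_*d\tag{7}$$
for a constant $C_*\ge1$. An unfitted sample has $|r_i|\ge1/2$, so there are at most $4C_*d$ of them. □

**Proof of Theorem 2:** Apply Lemma 2 after mollifying the losses and $\chi$ with a kernel supported in $[-\epsilon,\epsilon]$. Along a further subsequence, the chain rule gives
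$$(p_i^1,\dots,p_i^q)=r_i\,V_LD_{i,L-1}V_{L-1}\cdots D_{i,1}V_1,\qquad r_i\in\partial\ell_i(F_i).$$
The diagonal matrices $D_{i,l}$ have entries in $[\alpha,1]$, and these equal $\chi'$ at every nonzero preactivation.

It follows that $\sum_mp_i^mF_i^m=r_iF_i$ and $|p_i^m|\le1$. Since every $V_l^T$ is tall or square, we also have $\sum_m(p_i^m)^2\ge r_i^2/\mathcal K^2$. Therefore $\sum_m\|p^m\|\ge\|r\|/\mathcal K$. Summing (5) over the branches gives
$$r^TF\le-c\Gamma\sqrt d\,\|r\|/\mathcal K+C\Gamma qd.$$
Together with (6), this yields $\|r\|^2\le Cq^2\mathcal K^2d$. □

### 5.3 Proof of Lemma 1

In this subsection and the next, $o(\cdot)$ refers to $\delta\to0$, uniformly over all sizes satisfying (3). Note that (3) forces $d\ge\delta^{-2}$. Constants do not depend on $\delta$ until we fix it in Step 6. "With high probability" means with probability at least $1-Ce^{-cd}$.

Define the set of flat vectors
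$$\mathcal R=\{r\in\mathbb R^n:\|r\|\le1,\ \|r\|_\infty\le\delta/\sqrt d\}.$$
The proof rests on three estimates that are uniform over $\mathcal R$.

**Claim 5.1** *(Sums over neurons) Let $\psi_s(t)$ be $\phi(st)$, or $\phi''(st)^2$, or $\rho_s(t)-t\,\mathbb E\rho_s'(g)$. Put $m(s)=(\mathbb E\psi_s'(g)^2)^{1/2}$. With high probability, for all $r\in\mathcal R$ and $W\in\mathcal W$,*
$$\sum_j\Big|\sum_ir_i\big(\psi_{s_j}(t_{ij}/s_j)-\mathbb E\psi_{s_j}(g)\big)\Big|\le\sqrt d\sum_jm(s_j)+o(k\sqrt d).$$

**Claim 5.2** *(Uniform semicircle law) Let $\omega:[0,1]\to[-2,2]$ be the quantile function of the semicircle law. With high probability, for all $v\in\mathcal R$, the eigenvalues $\zeta_1\le\dots\le\zeta_d$ of $M(v)/\sqrt d$ satisfy*
$$\int_0^1\big|\zeta_{\lceil ud\rceil}-\|v\|\,\omega(u)\big|\,du=o(1).$$

**Claim 5.3** *(Large singular values of $N$) With high probability, for all signs, all $r\in\mathcal R$ with zero sum, all $W\in\mathcal W$ and all $l\le k$, the $l$ largest singular values of $N$ sum to at most $C(\sqrt{kld}+\sqrt{kn})$.*

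**Proof of Lemma 1:** We work on the events of the claims and on the event $X\in K$ of Section 5.4, which includes $\|X\|\le3\sqrt n$.

Let $\Delta=\min_{s\in[\mu,\tau]}(2\mu^2A(s)-R(s))>0$. Choose $\beta\in(0,1/4)$ and then $c_1>0$ such that
$$\mu^2(2+\omega(2\beta))\|\phi''\|_\infty\le\Delta/4,\qquad c_1(\mu^2/\beta+2\tau^2)\le\Delta/4.$$
In Steps 1–5 we assume that $r\in\mathcal R$, that $\|r\|=1$, and that $Q_r$ has at most $n$ eigenvalues below $-c_1\sqrt d$.

*Step 1: the blocks $M_j$.* The vector $(\sqrt d/\delta)(r_i^2)_i$ lies in $\mathcal R$. Claim 5.1 with $\psi_s(t)=\phi''(st)^2$ gives $\sum_j|\|v^j\|^2-A(s_j)^2|\le C\delta k$. Hence
$$\sum_j\|v^j\|=\sum_jA(s_j)+o(k).\tag{8}$$

Since $v^j\in\|\phi''\|_\infty\mathcal R$, Claim 5.2 applies to $M_j$ after scaling. It shows that $\operatorname{tr}M_j=o(d^{3/2})$. It also shows that $M_j$ is the sum of a matrix of norm at most $C\sqrt d$ and a matrix of nuclear norm $o(d^{3/2})$. Therefore
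$$|\operatorname{tr}(PM_j)|\le C\sqrt d\operatorname{tr}P+o(d^{3/2})\qquad\text{for all }0\preceq P\preceq I.\tag{9}$$
Let $P_\perp$ be the projector onto $\ker W$. Applying (9) to $I-P_\perp$ gives $\operatorname{tr}(P_\perp M_j)=o(d^{3/2})$.

*Step 2: the negative part of $Q_r$ is small.* Let $\Pi$ project onto the eigenvectors of $Q_r$ with eigenvalue below $-c_1\sqrt d$. Its rank is at most $n\le\delta kd$. Applying (9) to its diagonal blocks gives $\operatorname{tr}(\Pi\bigoplus_jM_j)=o(kd^{3/2})$.

Put $l=\lceil n/d\rceil\le2\delta k$. Then $|\operatorname{tr}(\Pi(N\otimes I_d))|$ is at most $d$ times the sum of the $l$ largest singular values of $N$. By Claim 5.3, this is also $o(kd^{3/2})$.

All other eigenvalues of $Q_r$ are at least $-c_1\sqrt d$. So every operator $0\preceq P\preceq I$ with range in $\mathcal T$ satisfies
$$\operatorname{tr}(P\mathbf Q)\ge-(c_1+o(1))\,kd^{3/2}.\tag{10}$$

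*Step 3: testing at the edge of the spectrum.* Let $d'=\lceil\beta d\rceil$. For small $\delta$ we have $k+d'\le2\beta d$. Let $P_j$ project onto the $d'$ lowest eigenvectors of the compression of $M_j$ to $\ker W$. By Cauchy interlacing and Claim 5.2 for $M_j$,
$$\operatorname{tr}(P_jM_j)\le\sqrt d\sum_{l=k+1}^{k+d'}\zeta_l\le d'\sqrt d\,\omega(2\beta)\|v^j\|+o(d^{3/2}).$$
For $P=\bigoplus_jP_j$ we have $\operatorname{tr}(P\mathbf Q)=\sum_j\operatorname{tr}(P_jM_j)+d'\operatorname{tr}N$. Using (8), (10) and the choice of $\beta$, we obtain
$$\mu^2\operatorname{tr}N\ge2\mu^2\sqrt d\sum_jA(s_j)-\Big(\frac\Delta4+\frac{\mu^2c_1}\beta+o(1)\Big)k\sqrt d.\tag{11}$$

*Step 4: passing from $\operatorname{tr}N$ to $\operatorname{tr}(NS)$.* Since $W\in\mathcal W$, the operator $P=\tau^{-2}(S-\mu^2I)\otimes P_\perp$ is allowed in (10). It satisfies
$$\tau^2\operatorname{tr}(P\mathbf Q)=\sum_j(s_j^2-\mu^2)\operatorname{tr}(P_\perp M_j)+(d-k)\operatorname{tr}\big(N(S-\mu^2I)\big).$$
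Hence $\operatorname{tr}(N(S-\mu^2I))\ge-(2\tau^2c_1+o(1))k\sqrt d$. Adding (11) gives
$$\operatorname{tr}(NS)\ge2\mu^2\sqrt d\sum_jA(s_j)-\Big(\frac\Delta2+o(1)\Big)k\sqrt d.\tag{12}$$

*Step 5: the comparison.* We bound the sum involving $\rho_s$ in (4). The linear part $t\,\mathbb E\rho_s'(g)$ contributes $u^TWX^Tr$, where $u\in\mathbb R^k$ has bounded entries. This is at most $C\sqrt{kn}=o(k\sqrt d)$. Constants contribute nothing, because $\sum_ir_i=0$. Claim 5.1 bounds the rest, so
$$\sum_{i,j}a_jr_i\rho_{s_j}(t_{ij}/s_j)\le\sqrt d\sum_jR(s_j)+o(k\sqrt d).$$
By (4) and (12), $\lambda H_r(W)\le-(\Delta/2-o(1))k\sqrt d$.

*Step 6: general $r$.* Fix $\delta$ so small that the last bound gives $H_r(W)\le-\frac{\Delta}{4\lambda}k\sqrt d$. Put $c=\min(c_1,\frac\Delta{4\lambda})$. If $\|r\|_\infty\le\delta\|r\|/\sqrt d$, then (5) follows by homogeneity.

Otherwise, put $T=\sqrt d\|r\|_\infty/\delta$. Then $\|r\|\le T$ and $r/T\in\mathcal R$. Claim 5.1 with $\psi_s(t)=\phi(st)$ gives
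$$H_r(W)+ck\sqrt d\|r\|\le Ck\sqrt d\,T=(C/\delta)\,kd\,\|r\|_\infty,$$
which is again (5). □

### 5.4 Proofs of Claims on Uniform Concentration

Each claim is first proved for one fixed vector, with probability $3/4$. Gaussian concentration then makes it uniform.

Let $K$ be the closed convex set of matrices $X$ such that:

- $\|X\|\le3\sqrt n$ and $\max_i\|x_i\|\le2\sqrt d$;
- $\sum_{i\in I}\|Ux_i\|^2\le16kd$ for all $|I|\le d$ and all $U\in\mathbb R^{k\times d}$ with $\|U\|\le1$.

The first condition holds with high probability by standard Gaussian bounds. For the second, fix $I$. The function $\sup_U\|X_IU^T\|_F$ is 1-Lipschitz and has mean at most $\sqrt k\,\mathbb E\|X_I\|\le2\sqrt{kd}$. So the second condition fails with probability at most $2^ne^{-2kd}$. Thus $X\in K$ with high probability.

For $r\in\mathcal R$, the vector $(dr_i^2)_i$ is a convex combination of indicators of sets of size at most $d$. Hence, on $K$,
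$$\sum_ir_i^2\|Ux_i\|^2\le16k\|U\|^2.\tag{13}$$

**Lemma 3** *Consider at most $e^{Dn}$ measurable functions $\Phi$ of $X$. Suppose each is $L_0$-Lipschitz on $K$ in the Frobenius norm and satisfies $\mathbb P(\Phi\le m_\Phi)\ge3/4$. Then, with high probability, all of them satisfy $\Phi\le m_\Phi+L_0\sqrt{2(D+1)n}$.*

**Proof of Lemma 3:** Extend $\Phi|_K$ to an $L_0$-Lipschitz function on all matrices. Since $\mathbb P(K)\ge3/4$, the extension has a median at most $m_\Phi$. By Gaussian concentration, it exceeds $m_\Phi+L_0t$ with probability at most $e^{-t^2/2}$. Now take a union bound. □

The symmetric convex body $\mathcal R$ has an $\epsilon$-net in its own norm with at most $(3/\epsilon)^n$ points. The supremum of a seminorm over $\mathcal R$ is at most $(1-\epsilon)^{-1}$ times its maximum over this net.

We also use the following form of Gordon's inequality (Gordon, 1985; see Thrampoulidis et al., 2015). Let $p$ and $v\in\mathbb R^n$ range over compact sets. Let $\Psi(p,v)$ and the unit vector $u(p)\in\mathbb R^d$ be continuous. For independent standard Gaussian vectors $\mathbf g\in\mathbb R^n$ and $\mathbf h\in\mathbb R^d$,
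$$\mathbb P\Big(\max_p\min_v\big[v^TXu(p)+\Psi\big]>t\Big)\le2\,\mathbb P\Big(\max_p\min_v\big[v^T\mathbf g+\|v\|\mathbf h^Tu(p)+\Psi\big]\ge t\Big).$$

**Proof of Claim 5.1:** By Assumption 3.1, $\psi_s'$ and $\psi_s''$ are bounded. The $s$-derivatives of $\psi_s$ and $\psi_s'$ grow at most polynomially. Fix $r\in\mathcal R$, and for $z\in\mathbb R^n$ define
$$\Phi_{s,\pm}(z)=\pm\sum_ir_i\big(\psi_s(z_i)-\mathbb E\psi_s(g)\big)-\sqrt d\,m(s).$$
These functions have a common Lipschitz constant $C$. Hence
$$\Phi_{s,\pm}(Xu)=\max_z\min_{\|v\|\le C}\big[\Phi_{s,\pm}(z)+v^T(Xu-z)\big].$$

Apply Gordon's inequality with $p=(u,s,\pm,z)$, restricting $z$ to a ball whose radius then tends to infinity. The inner minimum on the right-hand side equals
$$\Phi_{s,\pm}(z)-C\big(\|\mathbf g-z\|-\mathbf h^Tu\big)_+\le\max_{\|z'-\mathbf g\|\le\|\mathbf h\|}\Phi_{s,\pm}(z').$$
By Taylor's theorem, this is at most
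$$\Big|\sum_ir_i\big(\psi_s(\mathbf g_i)-\mathbb E\psi_s(g)\big)\Big|+\|\mathbf h\|\Big(\sum_ir_i^2\psi_s'(\mathbf g_i)^2\Big)^{1/2}+C\|r\|_\infty\|\mathbf h\|^2-\sqrt d\,m(s).$$

To take the supremum over $s$, use $\sup_s|Z(s)|\le|Z(\mu)|+\int_\mu^\tau|Z'(s)|ds$ and compute variances. The supremum of the first term has expectation $O(1)$. The supremum of $|\sum_ir_i^2(\psi_s'(\mathbf g_i)^2-m(s)^2)|$ has expectation $O(\|r\|_\infty)$. Also $\mathbb E|\|\mathbf h\|-\sqrt d|=O(1)$. So, with probability at least $7/8$, the display is at most $o(\sqrt d)$ for all $s$.

Consequently $\sup_{u,s,\pm}\Phi_{s,\pm}(Xu)\le o(\sqrt d)$ with probability at least $3/4$. On that event,
$$\Phi(X):=\sup_{W\in\mathcal W}\sum_j\max_\pm\Phi_{s_j,\pm}(Xw_j/s_j)\le o(k\sqrt d).$$

For fixed $W$ and signs, the gradient of the sum in $x_i$ is $r_iW^T$ times a vector with bounded entries. Because $\|W\|\le\tau$, the function $\Phi$ is $C\sqrt k$-Lipschitz. Lemma 3 on an $\epsilon$-net of $\mathcal R$ therefore costs $C\sqrt{kn\log(3/\epsilon)}$. For $\epsilon=\delta$ this is $o(k\sqrt d)$. For each $W$, the left-hand side of the claim is a seminorm in $r$, so the bound extends to all of $\mathcal R$. □

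**Proof of Claim 5.2:** Write $\mathcal D(v)$ for the integral. It is the Wasserstein-1 distance between the empirical spectral law of $M(v)/\sqrt d$ and the semicircle law scaled by $\|v\|$.

*Fixed $v$.* We use Lindeberg replacement, as in Chatterjee (2006). The matrix $x_ix_i^T-I$ has the same mean and covariance as a GOE matrix $E_i$ with off-diagonal variance $1$. For both, the cube of the Schatten 3-norm has expectation at most $Cd^3$.

For symmetric $J,E$ and fixed nonreal $z$, Hölder's inequality bounds the third derivative of
$$t\mapsto d^{-1}\operatorname{tr}(J+tE/\sqrt d-z)^{-1}$$
by $6d^{-5/2}|\operatorname{Im}z|^{-4}\|E\|_{S_3}^3$. Replacing the summands of $M(v)$ one at a time by independent $v_iE_i$ thus changes the expected Stieltjes transform by $O(\sqrt d\sum_i|v_i|^3)=O(\delta)$. By the Gaussian Poincaré inequality, the transform has variance $O(d^{-2})$.

The matrix $\sum_iv_iE_i$ is $\|v\|$ times a GOE matrix. Wigner's theorem therefore gives weak convergence in probability, along any sequence on which $\delta\to0$ and $\|v\|$ converges. The expected second moment of the spectral law is $\|v\|^2(1+1/d)\le2$, so the convergence also holds in Wasserstein-1 distance. Hence $\mathcal D(v)\le o(1)$ with probability at least $3/4$, where the $o(1)$ does not depend on $v$.

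*All $v$.* Let $D_v=\operatorname{diag}(v)$. For $X,X'\in K$, the nuclear norm satisfies
$$\|X^TD_vX-X'^TD_vX'\|_*\le(\|D_vX\|_F+\|D_vX'\|_F)\|X-X'\|_F\le4\sqrt d\,\|X-X'\|_F.$$
By Lidskii's inequality, $\mathcal D(v)$ is $(4/d)$-Lipschitz on $K$. Since $n\le\delta^2d^2$, Lemma 3 gives $\mathcal D(v)=o(1)$ on a $\delta$-net of $\mathcal R$.

Next, $\mathbb E\|M(v)\|_*\le\sqrt2\,d^{3/2}$. Markov's inequality and Lemma 3 on a $\frac12$-net give $\sup_{v\in\mathcal R}\|M(v)\|_*\le Cd^{3/2}$. It follows that $|\mathcal D(v)-\mathcal D(v')|\le C\delta$ whenever $v-v'\in\delta\mathcal R$. This extends the bound from the net to $\mathcal R$. □

**Proof of Claim 5.3:** For $\vartheta=(w,\gamma,u)$, put
$$h_\vartheta(x)=\gamma\phi''(w^Tx)+\phi'(w^Tx)\,u^Tx.$$
Consider the set where $\|w\|\le\tau$ and $|\gamma|+\|u\|\le1$. On it, $h_\vartheta(x)-h_{\vartheta'}(x)$ has subexponential norm at most $C\|\vartheta-\vartheta'\|$.

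Fix $r$ with $\|r\|\le1$ and $\|r\|_\infty\le1/\sqrt d$. By Bernstein's inequality, an increment of $\sum_ir_i(h_\vartheta(x_i)-\mathbb Eh_\vartheta)$ exceeds $C\|\vartheta-\vartheta'\|(\sqrt t+t/\sqrt d)$ with probability at most $2e^{-t}$. Chain from $h_0=0$ along $2^{-m}$-nets of size $e^{Cdm}$, taking $t=C'dm$ at level $m$. With probability at least $1-e^{-d}$, this gives
$$\sup_\vartheta\Big|\sum_ir_i\big(h_\vartheta(x_i)-\mathbb Eh_\vartheta\big)\Big|\le C\sqrt d.\tag{14}$$

The sum of the $l$ largest singular values of $N$ is the maximum of $\operatorname{tr}(EN)$ over symmetric $E$ with $\|E\|\le1$ and rank at most $l$. Put $\gamma_j=a_jE_{jj}$, and let $u_j$ be the rows of $U=-\operatorname{diag}(a)ES^{-1}W$. When $r$ has zero sum,
$$\operatorname{tr}(EN)=\sum_j\sum_ir_i\big(h_{(w_j,\gamma_j,u_j)}(x_i)-\mathbb Eh_{(w_j,\gamma_j,u_j)}\big).\tag{15}$$
Let $\Phi_l(r)$ be the supremum of the right-hand side over $E,W,a$. It is a seminorm in $r\in\mathbb R^n$.

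We have $\|U\|\le1/\mu$ and $\sum_j(|\gamma_j|+\|u_j\|)\le C\sqrt{kl}$. For fixed $r\in\mathcal R$, Eq. (14) therefore gives $\Phi_l(r)\le C\sqrt{kld}$ with probability at least $3/4$.

The gradient of (15) in $x_i$ is
$$r_i\Big[W^T\big(\gamma\odot\phi'''(Wx_i)+\phi''(Wx_i)\odot Ux_i\big)+U^T\phi'(Wx_i)\Big],$$
where $\odot$ is the entrywise product. Its norm is at most $C|r_i|(\sqrt k+\|Ux_i\|)$. By (13) and the convexity of $K$, the function $\Phi_l(r)$ is $C\sqrt k$-Lipschitz on $K$. Lemma 3, applied to all $l\le k$ and a $\frac12$-net of $\mathcal R$, completes the proof. □

## 6 Proofs of Other Results

This section proves the training guarantee, the counterexample for SN, and Claim 3.1.

### 6.1 Proof of Theorem 3

**Part (a).** Let $J(\Theta,b)$ be the objective. Write $\Theta=PV$, with $P$ positive definite and $VV^T=I$. The objective does not depend on $P$. Hence $(\nabla_\Theta J)V^T$ is skew-symmetric and $\langle\nabla_\Theta J,\Theta\rangle=0$.

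For every unit vector $v$ and every $t$,
$$v^T(\Theta-t\nabla_\Theta J)V^Tv=v^TPv\ge\sigma_{\min}(\Theta).$$
So $\sigma_{\min}$ is at least $\sigma_{\min}(\Theta)$ along a whole gradient step.

Choose $\sigma_0>0$ and $J_0$ such that the given compact set lies in
$$\mathcal X=\{\sigma_{\min}(\Theta)>\sigma_0,\ \ \|\Theta\|_F^2+2J<J_0\}.$$
This open set is bounded, because both labels occur. The gradient and Hessian of $J$ are bounded on the compact set of points within distance $1$ of $\mathcal X$ that have $\sigma_{\min}\ge\sigma_0$.

For a small stepsize $\eta\le1$, a step from $\mathcal X$ therefore lowers $J$ by at least $\frac\eta2\|\nabla J\|^2$. It raises $\|\Theta\|_F^2$ by exactly $\eta^2\|\nabla_\Theta J\|^2$. Thus $\|\Theta\|_F^2+2J$ does not increase, and the update maps $\mathcal X$ into itself. Its Jacobian $I-\eta\nabla^2J$ is invertible.

We use two published results.

- If iterates stay in a compact set on which $J$ is analytic, and obey this descent inequality, then they converge to a single critical point (Absil et al., 2005).
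- For a $C^1$ self-map of a manifold with invertible Jacobian, consider the fixed points at which the Jacobian has an eigenvalue of modulus greater than one. The initial points converging to them form a null set (Lee et al., 2019, Theorem 2).

The limit lies in $\mathcal X$ by the two monotonicity properties. So for almost every initial point, $\nabla J=0$ and $\nabla^2J\succeq0$ at the limit.

There, $r_i=\ell_i'(F_i)$ has zero sum. Moreover $Q_r\succeq0$ on the kernel of the Jacobian of $Y\mapsto F$, which has codimension at most $n$. Lemma 1 and (6) give (7). □

**Part (b).** The method repeats the following steps.

1. Minimize over $b$ and set $r_i=\ell_i'(F_i)$. Stop if (7) holds.
2. Take a unit lowest eigenvector $Y$ of the Hessian of $Y\mapsto n\mathcal L(We^{\Omega_Y},b)$ at $0$.
3. Replace $W$ by the better of $We^{\pm t_0\Omega_Y}$. Here $t_0=c/L_3$, the constant $c$ is that of Lemma 1, and $L_3=Cn\Gamma^3d^{3/2}$.

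Rotations keep $W$ in $\mathcal W$, and step 1 makes $\sum_ir_i=0$. If (7) fails, then (5) fails by (6). So $Q_r$ has more than $n$ eigenvalues below $-c\sqrt d\|r\|$. The span of their eigenvectors meets the kernel of the Jacobian of $F$ nontrivially. The lowest eigenvalue in step 2 is therefore at most $-\frac\Gamma kc\sqrt d\|r\|\le-c$.

Since $\|\Omega_Y\|\le2/\mu$ and $\|x_i\|\le2\sqrt d$, the third derivative of $t\mapsto n\mathcal L(We^{t\Omega_Y},b)$ is bounded by $L_3$. By Taylor's theorem, step 3 lowers $n\mathcal L$ by at least $c^3/(3L_3^2)$. After the first minimization over $b$, we have $n\mathcal L\le Cn\Gamma\sqrt d$. So the method stops within $Cn^3\Gamma^7d^{7/2}$ steps. □

### 6.2 Proof of Theorem 4

Here $o(1)$ refers to $d\to\infty$, and estimates hold with probability tending to one.

*Labels.* Put $m=n/100$. For $i\le m$, let $y_i=\operatorname{sign}(x_{i1})$ and $y_{m+i}=-y_i$. Let the remaining labels alternate, so that $\sum_iy_i=0$.

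The vectors $z_i=y_ix_i$ are independent. They are standard Gaussian, except that $z_{i1}$ is half-normal for $i\le m$. Their average is $\bar z=\nu e_1+O(\sqrt{d/n})$, where $\nu=\sqrt{2/\pi}/100$.

*One neuron.* Put $\varrho=\tau/\sqrt k$ and $h(w)=\frac1n\sum_i\phi(w^Tz_i)$. Chevet's inequality gives $\|X\|_{2\to4}\le C(n^{1/4}+\sqrt d)\le C\sqrt d$. Since $|\phi'(t)-\phi'(0)|\le Ct^2$, for $\|w\|\le\varrho$ we have
$$\|\nabla h(w)-\phi'(0)\bar z\|\le C\varrho^2n^{-1}\|X\|_{2\to4}^2\|X\|\le Cn^{-1/2}.$$
So the gradient does not vanish on this ball. A maximizer of $h$ on the ball therefore has the form $w_*=\varrho u$, with $u=\nabla h(w_*)/\|\nabla h(w_*)\|$.

Gaussian tail bounds give $\max_i|z_{i1}|=O(\sqrt{\log n})$, $\max_i\|z_i\|\le2\sqrt d$ and
$$\max_i|\bar z^Tz_i-\nu z_{i1}|=O\big(\sqrt{d\log n/n}\big).$$
Combining these estimates,
$$\max_i|u^Tz_i-z_{i1}|=o(1).\tag{16}$$

Now use $\phi''(t)=\phi'''(0)t+O(t^2)$ and $\|X\|^2\le9n$. In spectral norm,
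$$\frac{\nabla^2h(w_*)}{\varrho\,\phi'''(0)}=\frac1n\sum_iz_{i1}z_iz_i^T+o(1)=\nu(I+e_1e_1^T)+o(1).$$
The last step follows by conditioning on the first coordinates and applying Bernstein's inequality on a net of the sphere. Since $\phi'''(0)<0$, the function $h$ is concave on a ball around $w_*$.

*The network.* Let $W_*$ have rows $a_jw_*$. It has rank one and norm $\tau$. For $W$ near $W_*$ with $\|W\|\le\tau$, the vector $\bar w=W^Ta/k$ has norm at most $\varrho$. By oddness, $\sum_iy_i=0$ and Jensen's inequality,
$$\mathcal L(W,b)\ge1-\frac1n\sum_iy_iF_i=1-\frac\Gamma k\sum_jh(a_jw_j)\ge1-\Gamma h(\bar w)\ge1-\Gamma h(w_*).$$

At $(W_*,0)$, the margins are $y_iF_i=\Gamma\phi(\varrho u^Tz_i)=O(\sqrt{n\log n}/d)=o(1)$. So equality holds throughout, and $(W_*,0)$ is a local minimum with loss $1-o(1)$. By (16), the fraction of negative margins tends to $0.99/2>0.49$. □

### 6.3 Proof of Claim 3.1

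Differentiation gives
$$\rho_s'(t)=s^3\phi'''(st)-s^2t\phi''(st)+(\lambda-1)s\phi'(st).$$

For (a), we use Taylor's theorem as $s\to0$.

- If $\phi''(0)\ne0$, take $\lambda=2$. Then $\rho_s'(t)$ is a constant plus $O(s^3(1+t^2))$, and $A(s)\asymp1$.
- If $\phi''(0)=0\ne\phi'''(0)$, take $\lambda=3$. Then $\rho_s'(t)$ is a constant plus $O(s^4(1+|t|^3))$, and $A(s)\asymp s$.

In both cases $R(s)/A(s)\le C\tau^3$. This is below $2\mu^2=2\tau^2/\kappa^2$ when $\tau\le c_\phi/\kappa^2$.

For (b) and (c), take $\lambda=1$. Gaussian integration by parts gives
$$R(s)^2=s^4A(s)^2+s^6\,\mathbb E\phi'''(sg)^2.$$
Softplus satisfies $|\phi'''|\le\phi''$. So $R(s)^2\le2A(s)^2<4(0.85)^4A(s)^2$ for $s\le1$, which proves (b).

At $\mu=\tau=1$, the condition becomes $\mathbb E\phi'''(g)^2<3\,\mathbb E\phi''(g)^2$. Up to a common factor proportional to $e^{-t^2/2}$, the pair $(\phi'',\phi''')$ is $(2-t^2,\ t^3-4t)$ for GELU and $(-t,\ t^2-1)$ for the error function. The moments of $\mathcal N(0,1/3)$ give the ratios $29/27$ and $2$. Both are below $3$, and continuity proves (c). □

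## 7 Conclusion

For Gaussian inputs, a two-sided bound on the singular values makes every local minimum of a nonlinear network with $O(n)$ parameters fit all but $O(d)$ samples. An upper bound alone does not. Three questions remain open: whether the last $O(d)$ samples are also fitted, whether a version holds for ReLU in the first layer, and whether deep networks with several wide layers behave in the same way.
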